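# A Threshold for the O(1/k) Rate of the Fan–Yuan Trust Region Algorithm with Linear Models on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region algorithm of Fan and Yuan uses the radius $\mu_k\|g_k\|$. It accepts a step when the reduction ratio exceeds $c_0$, and it multiplies $\mu_k$ by $c_6$ when the ratio reaches $c_2\ge c_0$. We ask what these constants cost on convex functions that have a Lipschitz gradient and a minimizer. We take linear models, so that the algorithm is the gradient method with an increase-and-backtrack step size. We seek error bounds that depend on the initial distance to a minimizer but not on the dimension.

The usual $O(1/k)$ bound holds if $c_0>0$ and $c_6(1-2c_0)\le 1$, and it fails by a power of $k$ if $c_6(1-2c_2)>1$. The threshold is therefore exact when $c_0=c_2$. If $c_6>1$ and the other constants are fixed, the best exponent has exact order $\sqrt{c_0}$ as $c_0\to0$, and it is zero for $c_0=0$. For the constants in the original tests it lies between $1/315$ and $1/65$. The slow examples for $k$ iterations have $O(\log k)$ variables. Their Hessians vanish at the iterates, so the lower bounds also hold with exact Hessians.

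**Keywords:** trust region algorithm, convex optimization, backtracking, worst-case complexity.

## 1 Introduction

We consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is convex, has a minimizer $x^*$, and has a Lipschitz continuous gradient. Write $g_k=\nabla f(x_k)$. A trust region algorithm obtains its trial step $d_k$ from

$$\min_{d\in R^n}\ \phi_k(d)=g_k^Td+\tfrac12 d^TB_kd\quad\text{s.t.}\quad \|d\|\le\Delta_k, \tag{1.2}$$

and judges the step by the ratio

$$r_k=\frac{f(x_k)-f(x_k+d_k)}{\phi_k(0)-\phi_k(d_k)}.$$

The step is taken if $r_k>c_0$. When $r_k$ is above a second threshold $c_2$, the traditional rule chooses $\Delta_{k+1}\in[\Delta_k,c_1\Delta_k]$ with $c_1>1$. Fan and Yuan [5] proposed instead

$$\Delta_k=\mu_k\|g_k\|,\qquad \mu_{k+1}=\begin{cases}c_5\mu_k&\text{if } r_k<c_2,\\ c_6\mu_k&\text{if } r_k\ge c_2\text{ and }\|d_k\|>\frac12\Delta_k,\\ \mu_k&\text{otherwise,}\end{cases} \tag{1.3}$$

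with $c_5<1\le c_6$. They proved global convergence, and superlinear convergence at a nondegenerate minimizer. Their tests used $c_0=10^{-4}$, $c_2=1/4$, $c_5=1/6$, and $c_6=6$ (Version 1) or $c_6=8$ (Version 2).

The rule is meant to drive the radius to zero, but it puts no upper bound on $\mu_k$. Rieussec and Bastin [13] proved that $\sum\Delta_k^2<\infty$ when $\mu_k$ and $B_k$ are bounded. They also showed that a cap on $\mu_k$ can keep the constraint active forever, and they noted that their global analysis of the radius does not cover the uncapped rule.

If $\mu_k$ grows faster than $\|g_k\|$ decays, the steps get longer while $f$ decreases. Can this do lasting harm on a convex problem? More precisely, for which constants does the algorithm satisfy

$$f(x_k)-f(x^*)\le C\,\|x_1-x^*\|^2\,k^{-\gamma} \tag{1.4}$$

with $\gamma=1$ and with $C$ independent of $n$?

We study this question for $B_k=0$, where the model plays no part and only the rule (1.3) is being tested. The results are as follows.

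* If $c_0>0$ and $c_6(1-2c_0)\le1$, then (1.4) holds with $\gamma=1$.
* If $c_6(1-2c_2)>1$, then (1.4) fails for some $\gamma<1$.
* For fixed $c_2$, $c_5$ and $c_6>1$, the best exponent in (1.4) has exact order $\sqrt{c_0}$ as $c_0\to0$. For $c_0=0$ no positive exponent is valid.

Section 2 relates the question to the gradient method and to earlier work. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 evaluates them for particular constants.

## 2 The gradient method and trust region

When $B_k=0$, the solution of (1.2) is $d_k=-\mu_kg_k$. It lies on the boundary, so the last case of (1.3) never occurs. The test $r_k\ge c$ becomes the Armijo condition

$$f(x_k)-f(x_k-\mu_kg_k)\ge c\,\mu_k\|g_k\|^2 .$$

Thus the algorithm is the gradient method that enlarges its step size after a success and reduces it after a failure. This explains why the rule (1.3), unlike the traditional one, limits the growth of the step size from one iteration to the next.

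The bound (1.4) with $\gamma=1$ follows from standard arguments in three situations.

1. The acceptance threshold is at least $1/2$. Then $\|x_k-x^*\|$ never increases. The threshold $1/2$ is the one used in [1, 12, 14].
2. The step sizes are bounded. Then $\sum\|x_{k+1}-x_k\|^2<\infty$ for any positive threshold, and the iterates are quasi-Fejér monotone [2, 7].
3. The distance $\|x_1-x^*\|$ is replaced by the diameter of the initial level set. This is the setting of the convex complexity bounds in [6], for a class of algorithms that includes radii proportional to $\|g_k\|$. See [3] for nonconvex bounds with such radii.

The constants of [5] fall under neither of the first two cases. The third gives no information when the level sets are unbounded or very large. We know of no earlier upper or lower bound of the form (1.4) for a threshold below $1/2$ and uncapped step sizes.

Several of our tools come from elsewhere. A Lyapunov function that adds a step size times the objective gap to the squared distance was used by Malitsky and Mishchenko [8], together with a limit on the growth of the step size, for a method without line search. Spending a new coordinate on each iteration is the device of Nemirovsky and Yudin [10]. Prescribing the iterates and gradients first, and fitting a function afterwards, is the viewpoint of performance estimation [4, 15]. The smoothing we use is that of Moreau [9] and Nesterov [11].

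## 3 The algorithm and global convergence

**Algorithm 3.1.** *(The algorithm of [5] with $B_k=0$)*

*Step 1.* Choose $x_1\in R^n$, $\mu_1>0$, $0<c_2<1$, $0\le c_0\le c_2$ and $0<c_5<1\le c_6$. Set $k:=1$.

*Step 2.* Stop if $g_k=0$. Otherwise set $d_k=-\mu_kg_k$ and $r_k=(f(x_k)-f(x_k+d_k))/(\mu_k\|g_k\|^2)$.

*Step 3.* If $r_k>c_0$ or $r_k\ge c_2$, set $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k$.

*Step 4.* Set $\mu_{k+1}=c_6\mu_k$ if $r_k\ge c_2$, and $\mu_{k+1}=c_5\mu_k$ otherwise. Set $k:=k+1$ and go to Step 2.

In [5] one has $c_0<c_2$. Step 3 is worded so that ordinary backtracking, $c_0=c_2$, is included. An iteration is *successful* if $r_k\ge c_2$. It is *accepted* if the step is taken, and *rejected* otherwise. If the algorithm stops, all later iterates equal the last one.

We call $\gamma\in[0,1]$ *guaranteed* if for every $L>0$ there is a constant $C$, depending only on $L$, $\mu_1$, $\gamma$ and the $c_i$, such that (1.4) holds for all $k$, all $n$, all convex $f$ with $L$-Lipschitz gradient, all minimizers $x^*$ and all $x_1$. Let $\gamma^*$ be the supremum of the guaranteed exponents.

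Put $F_k=f(x_k)-f(x^*)$ and $D_k=\|x_k-x^*\|^2$. Convexity and the Lipschitz condition give

$$F_k\le g_k^T(x_k-x^*)\le\|g_k\|\sqrt{D_k},\qquad F_k\le \tfrac12LD_k. \tag{3.1}$$

Expanding $\|x_k-\mu_kg_k-x^*\|^2$, we find for an accepted iteration with $r_k>0$ that

$$D_{k+1}\le D_k-2\mu_kF_k+\frac{\mu_k(F_k-F_{k+1})}{r_k}. \tag{3.2}$$

The next two lemmas are routine.

**Lemma 3.1.** *Suppose that the algorithm has not stopped before iteration $k$. Then $\mu_k\ge\underline\mu:=\min\{\mu_1,\,2c_5(1-c_2)/L\}$, and the number $S_k$ of successful iterations among the first $k-1$ satisfies*

$$S_k\log(c_6/c_5)\ge(k-1)\log(1/c_5)-\log(\mu_1/\underline\mu).$$

*Proof.* Since $r_j\ge1-L\mu_j/2$, iteration $j$ is successful whenever $\mu_j\le2(1-c_2)/L$. This proves the first claim. The second follows from $\mu_k=\mu_1c_6^{S_k}c_5^{k-1-S_k}\ge\underline\mu$. □

**Lemma 3.2.** *Let $\omega\ge0$. Suppose that $D_k\le AD_1(F_1/F_k)^\omega$ whenever $F_k>0$, where $A$ depends only on $L$, $\mu_1$ and the $c_i$. Then $1/(1+\omega)$ is guaranteed.*

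*Proof.* Let $F_N>0$, and put $G_k=F_k/D_1\le L/2$. At a successful iteration $k<N$, (3.1) gives $F_k-F_{k+1}\ge c_2\underline\mu F_k^2/D_k$. Hence

$$G_k-G_{k+1}\ge\kappa\,G_k^{2+\omega},\qquad \kappa=\frac{c_2\underline\mu}{A(L/2)^\omega}.$$

The function $G\mapsto G^{-1-\omega}$ is convex, so $G_{k+1}^{-1-\omega}\ge G_k^{-1-\omega}+\kappa$. At the other iterations $G_k$ does not increase. Therefore $G_N^{-1-\omega}\ge(2/L)^{1+\omega}+\kappa S_N$, and Lemma 3.1 completes the proof. □

**Theorem 3.1.** *Assume that $c_0>0$ and $c_6(1-2c_0)\le1$. Then*

$$\Psi_k=\|x_k-x^*\|^2+\frac{\mu_k}{c_0c_6}\,\bigl(f(x_k)-f(x^*)\bigr)$$

*is nonincreasing, and (1.4) holds with $\gamma=1$.*

*Proof.* A rejected iteration only decreases $\mu_k$. For an accepted one we have $r_k\ge c_0$ and $\mu_{k+1}\le c_6\mu_k$. So (3.2) gives

$$\Psi_{k+1}\le D_k-2\mu_kF_k+\frac{\mu_k(F_k-F_{k+1})}{c_0}+\frac{\mu_kF_{k+1}}{c_0}=D_k+\frac{1-2c_0}{c_0}\mu_kF_k\le\Psi_k .$$

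Thus $D_k\le\Psi_1\le(1+L\mu_1/(2c_0c_6))D_1$, and Lemma 3.2 applies with $\omega=0$. □

Beyond this threshold the distance may grow, but only by a power of the factor by which the gap has shrunk.

**Theorem 3.2.** *Assume that $c_0>0$. Then $1/(1+\omega)$ is guaranteed, where*

$$\omega=\frac1{c_2}+\frac12\sqrt{\frac{c_6}{(1-c_5)\,c_0c_2}} . \tag{3.3}$$

*If $c_0=c_2$, one may take $\omega=1/c_2$.*

*Proof.* Let $F_N>0$. For $k<N$ define

$$\bar D_k=\max_{j\le k}D_j,\qquad\tau_k=\frac{\mu_kF_k}{\bar D_k},\qquad\epsilon_k=1-\frac{F_{k+1}}{F_k}.$$

Let $P$ and $Q$ be the sums of $\epsilon_k$ over the successful and the unsuccessful iterations $k<N$, respectively. Since $\epsilon_k\le\log(F_k/F_{k+1})$, we have $P+Q\le\log(F_1/F_N)$. We shall use the inequality $\log(1+x)\le\sqrt x$ for $x\ge0$.

If $k$ is successful, (3.1) gives $\epsilon_k\ge c_2\tau_k$. Then (3.2) gives

$$\log\frac{\bar D_{k+1}}{\bar D_k}\le\log\Bigl(1+\frac{\tau_k\epsilon_k}{c_2}\Bigr)\le\frac{\epsilon_k}{c_2}. \tag{3.4}$$

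If $k$ is unsuccessful, the same logarithm is at most $\sqrt{\tau_k\epsilon_k/c_0}$. This is trivial when $k$ is rejected, and it follows from (3.2) otherwise.

Next, $\tau_{k+1}/\tau_k\le\mu_{k+1}/\mu_k$. So a maximal string of unsuccessful iterations that starts at $j$ contributes at most $\tau_j/(1-c_5)$ to $\sum\tau_k$. Here either $j=1$, or $j-1$ is successful and $\tau_j\le c_6\tau_{j-1}\le c_6\epsilon_{j-1}/c_2$. Hence

$$\sum_{k<N\text{ unsuccessful}}\tau_k\le\frac{c_6}{(1-c_5)c_2}\,(P+\tau_1). \tag{3.5}$$

By (3.4), (3.5) and the Cauchy–Schwarz inequality,

$$\log\frac{\bar D_N}{D_1}\le\frac P{c_2}+\sqrt{\frac{c_6\,(P+\tau_1)\,Q}{(1-c_5)c_0c_2}}\le\omega\,(P+Q+\tau_1).$$

Since $\tau_1\le L\mu_1/2$, Lemma 3.2 applies with $A=\exp(\omega L\mu_1/2)$. If $c_0=c_2$, every unsuccessful iteration is rejected. Then $Q=0$, and the square root term vanishes. □

## 4 Slow convergence

Our examples have two phases. In the first, which lasts $O(\log N)$ iterations, the multiplier grows geometrically and carries the iterates far from $x^*$. In the second, a stiff coordinate that has so far been negligible keeps the multiplier small, and the iterates return slowly. We begin with the second phase.

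**Lemma 4.1.** *Let $c_6>1$, $\ell>0$, $v\ne0$ and $0<\eta\le1/2$. Apply Algorithm 3.1 to*

$$q(z,y)=v^Tz+\tfrac12\ell y^2,$$

*starting from a point with $\ell y=\|v\|$ and with a multiplier larger than $4/\ell$. Suppose that $|1-\ell\mu_k|\ge\eta$ for all $k\le N$. Then every accepted iteration $k\le N$ satisfies*

$$\ell\mu_k\le\exp\bigl(C_0\sqrt{\log(1/\eta)}\bigr),$$

*where $C_0$ depends only on $c_2$, $c_5$ and $c_6$.*

*Proof.* Put $\nu_k=\ell\mu_k$ and $w_k=\ell^2y_k^2/\|v\|^2$. A direct calculation gives

$$r_k=1-\frac{\nu_k}2\cdot\frac{w_k}{1+w_k}. \tag{4.1}$$

An accepted iteration multiplies $w_k$ by $(1-\nu_k)^2$, and a rejected one leaves it unchanged. With $\beta=2(1-c_2)$, (4.1) has two consequences.

(a) If $k$ is accepted and $\nu_k>4$, then $w_k<1$.

(b) If $k$ is unsuccessful, then $\nu_k>\beta$ and $w_k>\beta/\nu_k$.

Since $w_1=1$ and $\nu_1>4$, (a) shows that all iterations are rejected until $\nu_k\le4$ for the first time.

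Now let $k\le N$ be accepted with $\nu_k>4$. Let $j<k$ be the last iteration with $\nu_j\le4$, and let $i<j$ be the last unsuccessful iteration before $j$. Both exist by the preceding remark. Then $\nu_j=c_5c_6^{\,j-i-1}\nu_i\le4$. By (b),

$$j-i\le J:=1+\frac{\log(4/(c_5\beta))}{\log c_6},\qquad w_i>\frac{\beta c_5}4 .$$

Every iteration multiplies $w$ by at least $\eta^2$. Hence

$$w_{j+1}\ge\tfrac14\beta c_5\,\eta^{2(J+1)}. \tag{4.2}$$

The iterations $j+1,\dots,k-1$ have $\nu>4$. So none of them decreases $w$, and each accepted one multiplies $w$ by $(\nu-1)^2\ge\nu$.

Let $b\ge0$ be the largest integer with $4c_6^{\,b}<\nu_k$. We have $\nu_{j+1}\le4c_6$, so for each $l=1,\dots,b$ the multiplier crosses the level $4c_6^{\,l}$ upwards during these iterations. The crossing occurs at a successful iteration with $\nu\in(4c_6^{\,l-1},4c_6^{\,l}]$, and these iterations are distinct. By (a),

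$$1>w_k\ge w_{j+1}\,c_6^{\,b(b-1)/2}.$$

Together with (4.2), this gives $b=O(\sqrt{\log(1/\eta)})$. The lemma follows because $\nu_k\le4c_6^{\,b+1}$. □

The first phase repeats a fixed pattern of steps. In each step the point is scaled by $1-t$ and receives a component in a new direction. The squared distance to $x^*$ is multiplied by $s$, and the gap is multiplied approximately by $\rho$.

**Definition 4.1.** A *cycle* is a list of numbers $t_j\in(0,1]$, $\rho_j\in(0,1)$ and $u_j>0$, $j=1,\dots,p$, with the following properties. Put

$$s_j=(1-t_j)^2+u_j,\qquad\hat r_j=\frac{t_j(1-\rho_j)}{t_j^2+u_j}.$$

Let $m_j=c_6$ if $\hat r_j>c_2$, and $m_j=c_5$ otherwise. We require:

(C1) $1-t_j<\rho_j$ and $(1-t_j)\rho_j<s_j$;

(C2) $\hat r_j>c_0$ and $\hat r_j\ne c_2$;

(C3) $t_{j+1}=t_jm_j\rho_j/s_j$, where $t_{p+1}=t_1$;

(C4) $\Lambda:=m_1\cdots m_p>1$.

The *exponent* of the cycle is $\log(1/\varrho)/\log\Lambda$, where $\varrho=\rho_1\cdots\rho_p$.

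**Theorem 4.1.** *Suppose that there is a cycle with exponent $\gamma$. Then there is an $L>0$ with the following property. For every sufficiently large $N$ there are a dimension $n=O(\log N)$, a convex function $f$ on $R^n$ with $L$-Lipschitz gradient, a minimizer $x^*$, and a point $x_1$ with $\|x_1-x^*\|\le2$, such that*

$$f(x_N)-f(x^*)\ge N^{-\gamma-o(1)},\qquad\max_{k\le N}\Delta_k\ge N^{(1-\gamma)/2-o(1)}. \tag{4.3}$$

*In particular $\gamma^*\le\gamma$. Moreover, $f$ is affine near each of $x_1,\dots,x_N$, so the choice $B_k=\nabla^2f(x_k)$ produces the same iterates.*

*Proof.* Extend the cycle periodically, and let $M$ be a multiple of $p$, to be fixed in Step 4. The constants $\theta$, $C_1$ and $L_0$ below, and those in the $O(\cdot)$ terms, depend only on the cycle and the parameters of the algorithm. They do not depend on $M$ or $N$.

*Step 1. The points and the gradients.* Let $e_1,\dots,e_{M+1}$ be the standard basis of $R^{M+1}$. Put $z_1=e_1$, and for $k\le M$ put

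$$\mu_{k+1}=m_k\mu_k,\qquad z_{k+1}=(1-t_k)z_k+\sqrt{u_k}\,\|z_k\|\,e_{k+1},\qquad v_k=\frac{z_k-z_{k+1}}{\mu_k}.$$

Also put $v_{M+1}=t_1z_{M+1}/\mu_{M+1}$. By (C4), all these $\mu_k$ are at least $\min_{i\le p}\mu_i$.

Each $v_k$ equals $(t_k/\mu_k)z_k$ plus a multiple of $e_{k+1}$, and the second term is absent for $k=M+1$. Hence

$$\Phi_k:=v_k^Tz_k=t_k\|z_k\|^2/\mu_k .$$

For $k\le M$ we have $\|z_{k+1}\|^2=s_k\|z_k\|^2$. With (C3) this gives

$$\Phi_{k+1}=\rho_k\Phi_k,\qquad\mu_k\|v_k\|^2=\Bigl(t_k+\frac{u_k}{t_k}\Bigr)\Phi_k=\frac{1-\rho_k}{\hat r_k}\,\Phi_k. \tag{4.4}$$

The recursion for $z_k$ yields

$$\frac{v_k^Tz_j}{\Phi_j}=\begin{cases}\dfrac{1-t_k-u_k/t_k}{\rho_k}\displaystyle\prod_{i=k+1}^{j-1}\frac{1-t_i}{\rho_i}&\text{if }k<j,\\[3mm] \displaystyle\prod_{i=j}^{k-1}\frac{(1-t_i)\rho_i}{s_i}&\text{if }k>j.\end{cases} \tag{4.5}$$

By (C1), all the factors under the product signs lie in $[0,1)$. The remaining factor is less than $1$. Each factor takes at most $p$ values. So there are constants $\theta\in(0,1)$ and $C_1$ such that

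$$v_k^Tz_j\le(1-\theta)\Phi_j\quad(k\ne j),\qquad|v_k^Tv_j|\le C_1\Phi_j\quad(\text{all }k,j). \tag{4.6}$$

For the second bound, use $v_k^Tv_j=(t_j/\mu_j)v_k^Tz_j$ and (4.5) when $k<j$. Use (4.4), or the definition of $v_{M+1}$, when $k=j$. When $k>j$, use symmetry and $\Phi_k\le\Phi_j$.

*Step 2. The function.* Let $L_0$ be large, let $\ell\in[L_0,2L_0]$, and let $K$ be the convex hull of $0,v_1,\dots,v_{M+1}$. Define

$$h(z)=\max_{v\in K}\Bigl\{v^Tz-\frac{\|v\|^2}{2\ell}\Bigr\},\qquad f(z,y)=h(z)+\tfrac12\ell y^2 .$$

The function $h$ is convex and nonnegative, and $h(0)=0$. Its gradient is the maximizer $v$, which is the projection of $\ell z$ onto $K$. So $\nabla f$ is $\ell$-Lipschitz, and $x^*=0$ is a minimizer.

Let $\xi\in[1/2,1]$, and let $v$ be $0$ or some $v_k$ with $k\neq j$. By (4.6),

$$(v-v_j)^T(\ell\xi z_j-v_j)\le\bigl(-\tfrac12\ell\theta+2C_1\bigr)\Phi_j<0,$$

provided that $L_0>4C_1/\theta$. Thus the projection equals $v_j$ near $\xi z_j$, and

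$$h(z)=v_j^Tz-\frac{\|v_j\|^2}{2\ell}\quad\text{in a neighbourhood of the segment }[\tfrac12z_j,\,z_j]. \tag{4.7}$$

*Step 3. The first $M$ iterations.* Take $L_0$ so large that $\ell\mu_k>4$ for all $k\le M+1$. Put $a=\|v_{M+1}\|$. Define $y_{M+1}=a/\ell$, and define $y_M,\dots,y_1$ backwards by $y_{k+1}=(1-\ell\mu_k)y_k$. Then $|y_k|$ increases with $k$. For $k\le M$, (4.6) gives

$$\mu_k\ell^2y_k^2=\frac{\ell\mu_k}{(\ell\mu_k-1)^2}\,\ell y_{k+1}^2\le\ell y_{k+1}^2\le\frac{a^2}\ell\le\frac{C_1\Phi_k}\ell. \tag{4.8}$$

Start from $x_1=(z_1,y_1)$, which has norm at most $2$ if $L_0$ is large. Suppose that $x_k=(z_k,y_k)$, with multiplier $\mu_k$. By (4.7) the trial point is $(z_{k+1},y_{k+1})$. By (4.4) and (4.6)–(4.8),

$$f(x_k)-f(x_k+d_k)=\Phi_k\bigl[1-\rho_k+O(1/\ell)\bigr],\qquad\mu_k\|g_k\|^2=\Phi_k\Bigl[\frac{1-\rho_k}{\hat r_k}+O(1/\ell)\Bigr].$$

So $r_k=\hat r_k+O(1/\ell)$. By (C2), for large $L_0$ the step is accepted and the multiplier is multiplied by $m_k$. By induction, the algorithm follows the prescribed points up to $x_{M+1}$. We now fix $L_0$, with $L_0\ge2C_1$.

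*Step 4. The remaining iterations.* Every multiplier in the first $N$ iterations is one of the at most $N^2$ numbers $\mu_1c_5^ic_6^j$ with $0\le i,j<N$. Put $\eta=1/(9N^2)$, and let $\mu$ be one of these numbers.

The set of $\ell\in[L_0,2L_0]$ with $|1-\ell\mu|<\eta$ is empty unless $1/\mu<4L_0$. Its length is therefore at most $8\eta L_0$. Since $8\eta N^2<1$, we can choose $\ell$ outside all these sets. Put

$$\hat\mu=L_0^{-1}\exp\bigl(C_0\sqrt{\log(1/\eta)}\bigr)=N^{o(1)},$$

and let $M$ be the least multiple of $p$ with $\mu_{M+1}\ge2N\hat\mu$. Then

$$\Lambda^{M/p}=N^{1+o(1)},\qquad M=O(\log N). \tag{4.9}$$

Consider the run that starts from $x_{M+1}$ with multiplier $\mu_{M+1}$ on the function

$$q(z,y)=v_{M+1}^Tz-\frac{a^2}{2\ell}+\tfrac12\ell y^2 .$$

By Lemma 4.1, its accepted multipliers are at most $\hat\mu$ up to iteration $N$. Since $v_{M+1}=t_1z_{M+1}/\mu_{M+1}$ and $t_1\le1$, its $z$-components stay in the segment $[\frac12z_{M+1},z_{M+1}]$.

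By (4.7), $f$ and $q$ agree near the points whose $z$-component lies in this segment. By the definition of $h$, we have $f\ge q$ everywhere. So a step accepted for $q$ has the same ratio for $f$, and a step rejected for $q$ is also rejected for $f$. By induction, the two runs coincide. Hence

$$f(x_N)\ge\tfrac12\Phi_{M+1}-\frac{a^2}{2\ell}\ge\tfrac14\Phi_{M+1}=\tfrac14\Phi_1\varrho^{M/p}.$$

Condition (C3) gives $s_1\cdots s_p=\Lambda\varrho$. Therefore

$$\Delta_M^2\ge\|z_{M+1}-z_M\|^2=\frac{t_p^2+u_p}{s_p}\,(\Lambda\varrho)^{M/p}.$$

The last two displays and (4.9) prove (4.3), with $n=M+2$.

*Step 5. Vanishing Hessians.* Let $Y$ be the finite set consisting of $0$ and the $y$-components of all iterates and trial points up to iteration $N$. Define $H$ by $H(0)=H'(0)=0$ and the following rule. Its second derivative is $2\ell$ on the middle half of each interval between consecutive points of $Y$, and is $0$ elsewhere.

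On each of these intervals $H''-\ell$ has mean zero and is symmetric about the midpoint. So $H$ and $\frac12\ell y^2$ have the same values and derivatives on $Y$. Replace $f$ by $h(z)+H(y)$. This changes neither the run nor the minimizer $x^*$. The new function is convex, is affine near each of $x_1,\dots,x_N$, and has an $L$-Lipschitz gradient with $L=4L_0$. □

It remains to find cycles. The first one consists of a single successful step.

**Theorem 4.2.** *If $c_6(1-2c_2)>1$, then*

$$\gamma^*\le\frac{\log\bigl((1+c_2c_6)/(1-c_2)\bigr)}{\log c_6}<1. \tag{4.10}$$

*Proof.* Take $p=1$, $t_1=1$, $u_1=c_6\rho_1$ and $0<\rho_1<(1-c_2)/(1+c_2c_6)$. Then

$$s_1=c_6\rho_1,\qquad\hat r_1=\frac{1-\rho_1}{1+c_6\rho_1}>c_2 .$$

So (C1)–(C4) hold with $\Lambda=c_6$. Apply Theorem 4.1, and let $\rho_1$ tend to its upper limit. The second inequality in (4.10) is equivalent to $c_6(1-2c_2)>1$. □

The second cycle exploits the gap between $c_0$ and $c_2$. Several short successful steps build up the multiplier. One long step, which is barely accepted, then moves the point away.

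**Theorem 4.3.** *Let $c_6>1$ and $c_0<c_2$. Choose an integer $p$ with $\Lambda=c_5c_6^{\,p-1}\ge2$, and put*

$$\Sigma=1+c_6^{-1}+\dots+c_6^{\,1-p},\qquad T_0=\sqrt{\frac{c_0(\Lambda-1)}{1-c_0}} .$$

*If $\Sigma T_0<1$, then*

$$\gamma^*\le\frac{-\log(1-\Sigma T_0)}{\log\Lambda}. \tag{4.11}$$

*Proof.* Let $0<T<1/\Sigma$. Put $R_1=1$ and $R_{j+1}=R_j-Tc_6^{\,j-p}$ for $j\le p$, so that $R:=R_{p+1}=1-\Sigma T$. We first describe a limiting cycle. Put

$$t_j=\frac{Tc_6^{\,j-p}}{R_j},\qquad\rho_j=1-t_j=\frac{R_{j+1}}{R_j}\qquad(j\le p),$$

$$u_j=0\quad(j<p),\qquad u_p=\frac{R(\Lambda-R)}{R_p^2}.$$

For $j<p$ we have $s_j=\rho_j^2$ and $\hat r_j=1$, and (C3) holds with $m_j=c_6$. For $j=p$ we have $s_p=\Lambda R/R_p^2$. So (C3) holds with $m_p=c_5$, and the second inequality of (C1) holds strictly. Moreover,

$$\hat r_p=\frac{T^2}{T^2+R(\Lambda-R)} .$$

This ratio is positive and continuous in $T$, and it tends to $0$ as $T\to0$. Also,

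$$\Lambda-1-R(\Lambda-R)=(1-R)(\Lambda-1-R)>0 .$$

If $c_0>0$, it follows that $\hat r_p>c_0$ at $T=T_0$. Hence some $T\in(0,T_0]$ gives $c_0<\hat r_p<c_2$. If $c_0=0$, every sufficiently small $T$ does so.

We now perturb this list into a cycle. Keep $t_1$, and take a small $\varepsilon>0$. For $j=1,\dots,p-1$ in turn, set $\rho_j=1-t_j+\varepsilon$ and $u_j=\varepsilon$, and define $t_{j+1}$ by (C3). Then set $\rho_p=1-t_p+\varepsilon$, and determine $u_p$ from (C3).

All these numbers depend continuously on $\varepsilon$. The first inequality of (C1) holds by construction. The second holds for $j<p$ because $(1-t_j)\varepsilon<\varepsilon$. It holds for $j=p$ by continuity, as do the other requirements. So we obtain cycles with the stated $\Lambda$, and $\varrho\to1-\Sigma T$ as $\varepsilon\to0$. Theorem 4.1 gives (4.11). When $c_0=0$, we also let $T\to0$. □

Combining Sections 3 and 4 gives the main result.

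**Theorem 4.4.** *For Algorithm 3.1 the following statements hold.*

*(i) If $c_0=c_2=c$, then (1.4) holds with $\gamma=1$ if and only if $c_6(1-2c)\le1$.*

*(ii) Given $c_0>0$, $c_5$ and $c_6$, the bound (1.4) holds with $\gamma=1$ for every $c_2\in(c_0,1)$ if and only if $c_6(1-2c_0)\le1$.*

*(iii) Fix $c_2$, $c_5$ and $c_6>1$. There are positive constants $\kappa_1,\kappa_2$ such that*

$$\kappa_1\sqrt{c_0}\le\gamma^*\le\kappa_2\sqrt{c_0}$$

*for all sufficiently small $c_0\ge0$.*

*Proof.* Parts (i) and (ii) follow from Theorems 3.1 and 4.2. For the necessity in (ii), take $c_2$ close to $c_0$. Part (iii) follows from Theorems 3.2 and 4.3. □

**Remark 4.1.** Steps 1–3 of the proof of Theorem 4.1 remain valid in the sequence space $l^2$ if we delete $y$, take $M=\infty$, and let $K$ be the closed convex hull. Suppose that $c_6(1-2c_2)>1$. Then the cycle of Theorem 4.2 can be chosen with $u_1>1$. This gives a single convex function on $l^2$, with a Lipschitz gradient and a minimizer, for which every iteration is successful while $\|x_k\|\to\infty$ and $\Delta_k\to\infty$.

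**Remark 4.2.** The distance bound of Theorem 3.1 has no counterpart for the traditional rule when $c_2<1/2$, however close $c_1>1$ is to $1$. Choose $u_1\in(1,c_1^2]$ and $\rho_1\in(0,1)$ with $(1-\rho_1)/(1+u_1)>c_2$, and put $c_6=u_1/\rho_1$. The run in Remark 4.1 then has $\Delta_{k+1}=\sqrt{u_1}\,\Delta_k$. It is therefore an admissible run of the traditional algorithm, and its iterates are unbounded. Its truncations rule out a dimension-free bound in $R^n$. In this respect, scaling the radius by the gradient is a real advantage, provided that $c_6$ respects the threshold.

## 5 Numerical values of the exponent

Table 1 evaluates the bounds above, rounded outwards. It reports no experiments. In the first three rows we used Theorem 4.3 with $p=3$.

**Table 1.** Bounds on $\gamma^*$

| Setting | $c_0$ | $c_2$ | $c_5$ | $c_6$ | Lower | Upper |
|---|---|---|---|---|---|---|
| Version 1 of [5] | $10^{-4}$ | 1/4 | 1/6 | 6 | 0.00365 | 0.0152 |
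| Version 2 of [5] | $10^{-4}$ | 1/4 | 1/6 | 8 | 0.003176 | 0.0153 |
| Version 2, any decrease accepted | 0 | 1/4 | 1/6 | 8 | 0 | 0 |
| Version 2, one threshold | 1/4 | 1/4 | 1/6 | 8 | 1/5 | 2/3 |
| Version 2, critical threshold | 7/16 | 7/16 | 1/6 | 8 | 1 | 1 |
| Double and halve, small threshold | $10^{-4}$ | $10^{-4}$ | 1/2 | 2 | 0.00009 | 0.00044 |
| Double and halve, critical threshold | 1/4 | 1/4 | 1/2 | 2 | 1 | 1 |

The last two rows concern the familiar gradient method that doubles its step size after a success and halves it after a failure. It has the dimension-free $O(1/k)$ bound exactly when its Armijo constant is at least $1/4$. For any $c_6>1$, the bound is secured by raising both thresholds to $\frac12(1-1/c_6)$.

These are worst-case statements. The slow examples have unbounded level sets, and their dimension grows logarithmically with the number of iterations. They say nothing about the BFGS matrices used in the tests of [5]. We have not determined the exact value of $\gamma^*$ when it lies strictly between $0$ and $1$. Nor have we classified all parameters with $c_6(1-2c_2)\le1<c_6(1-2c_0)$, although Theorem 4.3 settles those with $c_0$ sufficiently small.
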